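\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}[section]
\newtheorem{remark}{Remark}[section]

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for the Similar Triangles Method\\ with absolute noise in the gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Vasin, Gasnikov, Dvurechensky and Spokoiny on an accelerated method whose gradients have absolute error $\delta$. The feasible set may be unbounded. We count the error as a part of the regularizer, so that the argument for exact gradients applies unchanged. One telescoping sum then gives all three bounds of the theorem, with no inexact-oracle inequalities and no estimates of accumulated errors. The bounds also become sharper. In particular, the limiting accuracy in the strongly convex case is $2\delta^2/\mu$, whatever the condition number. The same sum yields a stopping rule and extends to random errors and composite problems.
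\end{abstract}

\section{Introduction}

Let $Q\subseteq\mathbb R^n$ be closed and convex, possibly unbounded, and let $x^*$ be a solution of the problem
\[
\min_{x\in Q} f(x).
\]
All norms are Euclidean. On $Q$, the function $f$ has an $L_f$-Lipschitz gradient and is $\mu$-strongly convex, where $0\le\mu\le L_f$.\footnote{The inequality $\mu\le L_f$ is automatic unless $Q$ is a single point, in which case there is nothing to prove.} We use these assumptions only through the standard inequalities \cite{nesterov2018}
\begin{equation}\label{Lmu}
\frac{\mu}{2}\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac{L_f}{2}\|y-x\|^2,\qquad x,y\in Q.
\end{equation}
In place of the gradient, the algorithm receives a vector $\tilde\nabla f(x)$ with
\begin{equation}\label{noise}
\|\tilde\nabla f(x)-\nabla f(x)\|\le\delta,\qquad x\in Q.
\end{equation}

Vasin, Gasnikov, Dvurechensky and Spokoiny \cite{vasin2023} studied the Similar Triangles Method (STM) of \cite{gasnikov2018} in this setting. The method, recalled in Section~\ref{sec:stm}, has a smoothness parameter $L$ and a strong convexity parameter $m$ (denoted by $\mu_\tau$ in \cite{vasin2023}). It starts at $x_{start}\in Q$ and generates points $\tilde x_k,z_k,x_k$. Let $\|x_{start}-x^*\|\le R$ and put
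\begin{gather*}
\mu_1=\mu,\quad \mu_2=\frac\mu2,\quad \delta_1=\delta,\quad \delta_2=\frac{\delta^2}{L},\quad \delta_3=\frac{\delta^2}{\mu}\ \ (\text{if }\mu>0),\\
\tilde R_N=\max_{0\le k\le N}\{\|z_k-x^*\|,\|x_k-x^*\|,\|\tilde x_k-x^*\|\}.
\end{gather*}
Their Main Theorem \cite[Theorem 4.7]{vasin2023} states that, for $L=2L_f$,
\begin{align}
f(x_N)-f(x^*)&\le LR^2\exp\Big(-\frac N2\sqrt{\frac{\mu_1}{L}}\Big)+\Big(1+\sqrt{\frac{L}{\mu_1}}\Big)\delta_2+3\tilde R_N\delta_1, && m=\mu_1>0,\label{old1}\\
f(x_N)-f(x^*)&\le LR^2\exp\Big(-\frac N2\sqrt{\frac{\mu_2}{L}}\Big)+\Big(1+\sqrt{\frac{L}{\mu_2}}\Big)(\delta_2+\delta_3), && m=\mu_2>0,\label{old2}\\
f(x_N)-f(x^*)&\le \frac{4LR^2}{N^2}+3\tilde R_N\delta_1+N\delta_2, && m=\mu=0.\label{old3}
\end{align}

In this paper, we derive \eqref{old1}--\eqref{old3} from a single inequality, whose proof adds one line to the usual proof for exact gradients. It replaces all the noise terms in \eqref{old1} and \eqref{old3} by $\delta\tilde R_N$, and the noise term in \eqref{old2} by $2\delta^2/\mu$. Moreover, any $L\ge L_f$ is allowed.

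The closest earlier argument is that of Cohen, Diakonikolas and Orecchia \cite{cohen2018}, which we discuss in the next section. For compact $Q$, a noise term of the order $\delta\operatorname{diam}Q$ goes back to \cite{daspremont2008}. For $Q=\mathbb R^n$ and $\mu=0$, bounds that do not involve the trajectory were found for related methods by performance estimation in \cite{liu2024}. A limiting accuracy of the order $\delta^2/\mu$ was recently obtained in \cite[Theorem 3.2]{vasin2026}, with the constant $57$, for another accelerated method on $\mathbb R^n$ and a more general error model. Thus, we do not claim this order as new.

\section{Ideas behind the proof}

The proof in \cite{vasin2023} follows the inexact-oracle approach of Devolder, Glineur and Nesterov \cite{devolder2013,devolder2014}; see \cite[Section 4]{wu2026} for a recent proof of the same type. First, \eqref{Lmu} is rewritten in terms of $\tilde\nabla f$, which gives one relaxed upper bound and two relaxed lower bounds for $f$. Each lower bound then leads to its own induction. If $\alpha_k$ are the step sizes and $A_k=\alpha_0+\dots+\alpha_k$, the errors $\delta_2,\delta_3$ enter these inductions with weights $A_k$. Finally, $\sum_{k\le N}A_k/A_N$ is estimated separately for $\mu>0$ and $\mu=0$. This sum produces the factors $1+\sqrt{L/m}$ and $N$ in \eqref{old1}--\eqref{old3}. We avoid all of these steps by two observations.

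\paragraph{The noise can be put into the regularizer.}
Let $e_k=\tilde\nabla f(\tilde x_k)-\nabla f(\tilde x_k)$. We split the model of $f$ built at iteration $k$ as $\ell_k+p_k$, where
\begin{equation}\label{split}
\ell_k(x)=f(\tilde x_k)+\langle\nabla f(\tilde x_k),x-\tilde x_k\rangle,\qquad
p_k(x)=\langle e_k,x-\tilde x_k\rangle+\frac m2\|x-\tilde x_k\|^2 .
\end{equation}
The function $\ell_k$ is the exact linearization, so \eqref{Lmu} applies to it as it stands. The function $p_k$ is a quadratic regularizer whose Hessian does not depend on the noise. Hence the exact argument goes through, and $p_k$ contributes only $\alpha_k\big(p_k(x^*)-p_k(z_k)\big)$. The weight is now $\alpha_k$, so these contributions are simply averaged.

For $m=0$, the contribution is $\alpha_k\langle e_k,x^*-z_k\rangle$. This error term is known: it is obtained for the same method in \cite[Lemma 3.2 and (3.5)]{cohen2018} by the approximate duality gap technique, and a similar term appears in \cite{schmidt2011}. The result of \cite{cohen2018} already implies \eqref{old3}. For that bound, our proof is a shorter arrangement of the same elementary inequalities, without a duality gap or a separate estimate for the first step.

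\paragraph{The distance to the solution need not be estimated.}
The remaining difficulty is \eqref{old2}, in which $\|x^*-z_k\|$ may not appear. In \cite{cohen2018}, where strongly convex problems have their own method and analysis, this distance is removed by assuming that $Q$ is bounded or that the errors are random with zero mean. In \cite{schmidt2011}, such distances are bounded by solving a nonlinear recurrence. We instead pass from $x^*$ to $z_k$ through $\tilde x_k$. The part of the strong convexity that the algorithm does not use supplies the term $-\frac{\mu-m}{2}\|x^*-\tilde x_k\|^2$, and $-p_k(z_k)$ supplies the term $-\frac m2\|\tilde x_k-z_k\|^2$. For $m=\mu/2$, these two squares absorb $\langle e_k,x^*-z_k\rangle$ within the same iteration. The first square is used against the noise in \cite{devolder2013,vasin2023}. The second is discarded in \cite{vasin2023}; a square of this kind is kept in the analysis of unbiased noise in \cite{ghadimi2012}.

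\section{Analysis under absolute noise}

Throughout this section, $L\ge L_f$, $L>0$, and $0\le m\le\mu$.

\subsection{The method and auxiliary facts}\label{sec:stm}

\noindent\textbf{Algorithm STM$(L,m,x_{start})$.}
Set $A_{-1}=0$, $x_{-1}=z_{-1}=x_{start}$, and $\psi_{-1}(x)=\frac12\|x-x_{start}\|^2$. For $k=0,1,\dots$, find $\alpha_k>0$ and $A_k$ from
\begin{equation}\label{steps}
A_k=A_{k-1}+\alpha_k,\qquad L\alpha_k^2=(1+mA_{k-1})A_k,
\end{equation}
and compute
\begin{align*}
\tilde x_k&=\frac{A_{k-1}x_{k-1}+\alpha_kz_{k-1}}{A_k},\\
\psi_k(x)&=\psi_{k-1}(x)+\alpha_k\Big(f(\tilde x_k)+\langle\tilde\nabla f(\tilde x_k),x-\tilde x_k\rangle+\frac m2\|x-\tilde x_k\|^2\Big),\\
z_k&=\argmin_{x\in Q}\psi_k(x),\qquad x_k=\frac{A_{k-1}x_{k-1}+\alpha_kz_k}{A_k}.
\end{align*}

Iteration $k=0$ gives $\alpha_0=A_0=1/L$, $\tilde x_0=x_{start}$, and $x_0=z_0$, so this is exactly Algorithm~1 of \cite{vasin2023}. All the points belong to $Q$, and $\psi_k=\psi_{k-1}+\alpha_k(\ell_k+p_k)$ in the notation \eqref{split}. We need two standard facts from the technique of estimating functions \cite{nesterov2013,gasnikov2018}. Neither depends on the noise.

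\begin{claim}\label{cl:min}
For all $k\ge-1$ and $x\in Q$,
\[
\psi_k(x)-\psi_k(z_k)\ge\frac{1+mA_k}{2}\|x-z_k\|^2 .
\]
\end{claim}
\begin{proof}
The function $\psi_k$ is quadratic with Hessian $(1+mA_k)I$. So the left-hand side minus the right-hand side equals $\langle\nabla\psi_k(z_k),x-z_k\rangle$, which is nonnegative because $z_k$ minimizes $\psi_k$ on $Q$.
\end{proof}

\begin{claim}\label{cl:A}
For all $N\ge0$,
\[
LA_N\ge\max\Big\{(1+N/2)^2,\ \big(1+\sqrt{m/L}\big)^N\Big\}.
\]
\end{claim}
\begin{proof}
We have $LA_0=1$. By \eqref{steps}, $L\alpha_k^2\ge A_k$ and $L\alpha_k^2\ge mA_{k-1}^2$. These give, respectively,
\[
\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{\alpha_k}{2\sqrt{A_k}}\ge\frac1{2\sqrt L},
\qquad A_k\ge\big(1+\sqrt{m/L}\big)A_{k-1}.\qedhere
\]
\end{proof}

\subsection{Convergence rates}

Put $r_k=\|z_k-x^*\|$ and $\gamma=\frac14\min\{m,\mu-m\}\ge0$.

\begin{proposition}\label{prop}
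For arbitrary errors $e_k$ and all $N\ge0$,
\begin{equation}\label{key}
A_N\big(f(x_N)-f(x^*)\big)+\frac{1+mA_N}{2}\,r_N^2\le\frac{R^2}{2}+\sum_{k=0}^N\alpha_k\big(\|e_k\|r_k-\gamma r_k^2\big).
\end{equation}
\end{proposition}
\begin{proof}
For every $k\ge0$,
\begin{align*}
A_kf(x_k)-A_{k-1}f(x_{k-1})
&\le A_k\ell_k(x_k)-A_{k-1}\ell_k(x_{k-1})+\frac{LA_k}{2}\|x_k-\tilde x_k\|^2\\
&=\alpha_k\ell_k(z_k)+\frac{1+mA_{k-1}}{2}\|z_k-z_{k-1}\|^2\\
&\le\alpha_k\ell_k(z_k)+\psi_{k-1}(z_k)-\psi_{k-1}(z_{k-1})\\
&=\psi_k(z_k)-\psi_{k-1}(z_{k-1})-\alpha_kp_k(z_k).
\end{align*}
The first line follows from \eqref{Lmu}. The second uses that $\ell_k$ is affine, that $x_k-\tilde x_k=\frac{\alpha_k}{A_k}(z_k-z_{k-1})$, and \eqref{steps}. The third is Claim~\ref{cl:min}, and the fourth is the definition of $\psi_k$.

We sum over $k=0,\dots,N$, recall that $A_{-1}=\psi_{-1}(z_{-1})=0$, and apply Claim~\ref{cl:min} to $\psi_N$ at $x^*$:
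\begin{align*}
A_Nf(x_N)+\frac{1+mA_N}{2}\,r_N^2
&\le\psi_N(x^*)-\sum_{k=0}^N\alpha_kp_k(z_k)\\
&\le\frac{R^2}{2}+\sum_{k=0}^N\alpha_k\big(\ell_k(x^*)+p_k(x^*)-p_k(z_k)\big).
\end{align*}
By \eqref{Lmu}, $\ell_k(x^*)\le f(x^*)-\frac\mu2\|x^*-\tilde x_k\|^2$. Therefore,
\begin{align*}
\ell_k(x^*)+p_k(x^*)-p_k(z_k)
&\le f(x^*)+\langle e_k,x^*-z_k\rangle-\frac{\mu-m}{2}\|x^*-\tilde x_k\|^2-\frac m2\|\tilde x_k-z_k\|^2\\
&\le f(x^*)+\|e_k\|r_k-\gamma r_k^2,
\end{align*}
where we used $r_k^2\le2\|x^*-\tilde x_k\|^2+2\|\tilde x_k-z_k\|^2$. Since $\sum_{k=0}^N\alpha_k=A_N$, we obtain \eqref{key}.
\end{proof}

\begin{theorem}[Main Theorem]\label{main}
Assume \eqref{Lmu}, \eqref{noise}, and $\|x_{start}-x^*\|\le R$. Put
\[
\rho_N=\frac{LR^2}{2}\min\Big\{\frac4{(N+2)^2},\ \big(1+\sqrt{m/L}\big)^{-N}\Big\}.
\]
Then, for all $N\ge0$,
\begin{align}
f(x_N)-f(x^*)&\le\rho_N+\delta\tilde R_N &&\text{if } 0\le m\le\mu,\label{new1}\\
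f(x_N)-f(x^*)&\le\rho_N+\frac{2\delta^2}{\mu} &&\text{if } m=\mu/2>0.\label{new2}
\end{align}
In particular, \eqref{old1}, \eqref{old2}, and \eqref{old3} hold.
\end{theorem}
\begin{proof}
Dividing \eqref{key} by $A_N$ and using Claim~\ref{cl:A}, we get
\[
f(x_N)-f(x^*)\le\rho_N+\max_{0\le k\le N}\big(\delta r_k-\gamma r_k^2\big).
\]
The maximum is at most $\delta\tilde R_N$, which proves \eqref{new1}. If $m=\mu/2>0$, then $\gamma=\mu/8$ and the maximum is at most $\delta^2/(4\gamma)=2\delta^2/\mu$, which proves \eqref{new2}.

Since $1+t\ge e^{t/2}$ on $[0,1]$, we have $\rho_N\le LR^2\exp\big(-\frac N2\sqrt{m/L}\big)$. Also, $\rho_N\le4LR^2/N^2$. Thus \eqref{new1} implies \eqref{old1} and \eqref{old3}, and \eqref{new2} implies \eqref{old2} because $2\le1+\sqrt{L/\mu_2}$.
\end{proof}

The proof of the theorem of \cite{vasin2023} is now complete. The rest of the paper records further consequences of \eqref{key}.

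\subsection{Stopping rule}

When $\mu=0$, the quantity $\tilde R_N$ may grow with $N$. It was shown in \cite[Theorem 4.8]{vasin2023} that it stays below $R$ until the residual falls to $3R\delta+\delta_2\sum_{k\le N}A_k/A_N+\varepsilon$. Applying the induction used there to \eqref{key}, we get a smaller threshold that does not depend on $N$.

\begin{corollary}
Under the assumptions of Theorem~\ref{main}, let $m=0$ and $\varepsilon>0$. Let $N$ be the first index with
\[
f(x_N)-f(x^*)\le R\delta+\frac{\delta^2}{2L}+\varepsilon .
\]
Then $N\le\sqrt{2LR^2/\varepsilon}$, and $\tilde R_k\le R$ for all $k<N$.
\end{corollary}
\begin{proof}
Set $N=\infty$ if there is no such index. Let $0\le k<N$ and suppose that $r_j\le R$ for all $j<k$. By \eqref{key},
\[
A_k\big(f(x_k)-f(x^*)-R\delta\big)\le\frac{R^2-r_k^2}{2}+\alpha_k\delta(r_k-R)\le R(R-r_k)+\frac{\alpha_k^2\delta^2}{2},
\]
where the last step is $ab\le(a^2+b^2)/2$. Since $\alpha_k^2=A_k/L$ and $k<N$, this gives $A_k\varepsilon<R(R-r_k)$, so $r_k\le R$. By induction, $r_k\le R$ for all $k<N$. The points $x_k,\tilde x_k$ are convex combinations of $z_{-1},\dots,z_k$, so $\tilde R_k\le R$ as well. Now \eqref{new1} gives $\varepsilon<2LR^2/(k+2)^2$ for all $0\le k<N$, and the bound on $N$ follows.
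\end{proof}

\section{Extensions}

\subsection{Random errors}
Proposition~\ref{prop} holds for every realization of the errors. For $m=\mu/2>0$, it gives
\[
f(x_N)-f(x^*)\le\rho_N+\frac{2}{\mu A_N}\sum_{k=0}^N\alpha_k\|e_k\|^2 .
\]
Hence $\mathbb E f(x_N)-f(x^*)\le\rho_N+2\delta^2/\mu$ whenever $\mathbb E\|e_k\|^2\le\delta^2$ for all $k$. The errors may be biased and dependent.

\subsection{Composite problems}
Let $x^*$ minimize $f+h$ on $Q$, where $h$ is closed, convex, and finite on $Q$. As in \cite{vasin2023}, add $\alpha_kh$ in the update of $\psi_k$. Claim~\ref{cl:min} remains true, since it holds for any $(1+mA_k)$-strongly convex function and its minimizer. In the proof of Proposition~\ref{prop}, replace $f$ by $f+h$ and $\ell_k$ by $\ell_k+h$. The second line of the first display becomes an inequality ``$\le$'' by the convexity of $h$, and nothing else changes. Thus \eqref{new1} and \eqref{new2} hold for the residual of $f+h$.

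\section{Concluding observations}

\begin{remark}
The noise term in \eqref{new2} is optimal up to a factor of $4$, by a standard example (cf.\ \cite[Section 1]{vasin2023}). On $Q=\mathbb R$, the oracle $\tilde\nabla f(x)=\mu x$ satisfies \eqref{noise} for both functions $f_\pm(x)=\frac\mu2(x\pm\delta/\mu)^2$. A method that sees only this oracle returns the same point for both, and for one of them the residual is at least $\delta^2/(2\mu)$.
\end{remark}

\begin{remark}
We paired \eqref{old1} with $m=\mu_1$ and \eqref{old2} with $m=\mu_2$, as the proof in \cite{vasin2023} does. For $L=2L_f$, each bound also holds for the other value of $m$. To see this, put $s=\sqrt{\mu/L}\le1/\sqrt2$ and note that $1+t\ge e^{t/\sqrt2}$ on $[0,\frac12]$.

For $m=\mu/2$, taking $t=s/\sqrt2$ gives $\rho_N\le LR^2e^{-sN/2}$, so \eqref{new1} implies \eqref{old1}.

For $m=\mu$, define $D_k$ by
\[
A_k\Big(D_k+\frac{2\delta^2}{\mu}\Big)=\frac{R^2}{2}+\delta\sum_{j=0}^k\alpha_jr_j .
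\]
By \eqref{key}, both $f(x_k)-f(x^*)$ and $\frac\mu2r_k^2$ are at most $D_k+2\delta^2/\mu$. Hence
\[
\delta r_k\le\frac{\delta^2}{\mu}+\frac\mu4r_k^2\le\frac{2\delta^2}{\mu}+\frac{D_k}{2}.
\]
Substituting this into the definition of $D_k$, we get $D_0\le LR^2$ and $(A_{k-1}+\alpha_k/2)D_k\le A_{k-1}D_{k-1}$ for $k\ge1$. Since $\alpha_k\ge sA_{k-1}$, it follows that
\[
f(x_N)-f(x^*)\le LR^2(1+s/2)^{-N}+\frac{2\delta^2}{\mu}.
\]
Taking $t=s/2$, we obtain \eqref{old2}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{cohen2018}
M.B. Cohen, J. Diakonikolas, and L. Orecchia, \emph{On acceleration with noise-corrupted gradients}, in \emph{International Conference on Machine Learning}, PMLR, 2018, pp. 1019--1028. Numbering as in arXiv:1805.12591.

\bibitem{daspremont2008}
A. d'Aspremont, \emph{Smooth optimization with approximate gradient}, SIAM Journal on Optimization 19 (2008), pp. 1171--1183.

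\bibitem{devolder2013}
O. Devolder, F. Glineur, and Y. Nesterov, \emph{First-order methods with inexact oracle: the strongly convex case}, CORE Discussion Paper 2013/16 (2013).

\bibitem{devolder2014}
O. Devolder, F. Glineur, and Y. Nesterov, \emph{First-order methods of smooth convex optimization with inexact oracle}, Mathematical Programming 146 (2014), pp. 37--75.

\bibitem{gasnikov2018}
A.V. Gasnikov and Y.E. Nesterov, \emph{Universal method for stochastic composite optimization problems}, Computational Mathematics and Mathematical Physics 58 (2018), pp. 48--64.

\bibitem{ghadimi2012}
S. Ghadimi and G. Lan, \emph{Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: A generic algorithmic framework}, SIAM Journal on Optimization 22 (2012), pp. 1469--1492.

\bibitem{liu2024}
Y. Liu and S. Davanloo Tajbakhsh, \emph{Nonasymptotic analysis of accelerated methods with inexact oracle under absolute error bound}, arXiv:2408.00720 (2024, revised 2026).

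\bibitem{nesterov2013}
Y. Nesterov, \emph{Gradient methods for minimizing composite functions}, Mathematical Programming 140 (2013), pp. 125--161.

\bibitem{nesterov2018}
Y. Nesterov, \emph{Lectures on Convex Optimization}, Springer, 2018.

\bibitem{schmidt2011}
M. Schmidt, N. Le Roux, and F. Bach, \emph{Convergence rates of inexact proximal-gradient methods for convex optimization}, Advances in Neural Information Processing Systems 24 (2011). arXiv:1109.2415.

\bibitem{vasin2023}
A. Vasin, A. Gasnikov, P. Dvurechensky, and V. Spokoiny, \emph{Accelerated gradient methods with absolute and relative noise in the gradient}, Optimization Methods and Software 38 (2023), pp. 1180--1229. Numbering as in arXiv:2102.02921.

\bibitem{vasin2026}
A. Vasin, A. Tyurin, and A. Gasnikov, \emph{Adaptive first-order methods with composite gradient error}, arXiv:2610.24863 (2026).

\bibitem{wu2026}
W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, \emph{Near-optimal deterministic exact-value complexity for smooth convex optimization}, arXiv:2609.18230 (2026).

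\end{thebibliography}

\end{document}
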